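# On Monotone Operators and Weak Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a weak Asplund space the subdifferential of every continuous convex function is generically single-valued. Assuming the continuum hypothesis, we show that this does not extend to monotone operators. There is a space $C(L)$ of density $\aleph_1$, all of whose finite powers are weak Asplund, carrying an everywhere defined maximal monotone operator that is multivalued on a nonmeagre subset of every ball. Without additional axioms, we characterize the Banach spaces $E$ for which all maximal monotone operators on $E\times E$ are generically single-valued. If $E$ has a bounded fundamental biorthogonal system, this happens exactly when $E\times E$ is weak Asplund. Under Martin's Maximum no example with all the above properties exists.

*Keywords:* Monotone operators, forms, generic single-valuedness, weak Asplund spaces, minimal usco maps, continuum hypothesis

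*2020 Mathematics Subject Classification:* 47H05, 46B26, 46G05, 03E50

## 1. Introduction

A continuous convex function $p$ on a real Banach space $E$ is Gâteaux differentiable at $x$ precisely when $\partial p(x)$ is a singleton. The space is called *weak Asplund* if every continuous convex function on an open convex subset of $E$ is Gâteaux differentiable outside a meagre set.

For a maximal monotone operator $T\colon E\to\mathfrak P(E')$ the role of the directional derivative is played by
$$h(x,y):=\sup_{x'\in Tx}\langle x',y\rangle ,$$
which Groh [6] calls the *form* of $T$. He carries parts of the calculus of convex functions over to forms, and recalls that Phelps [17] used a similar device to study the points where $T$ is single-valued. These are the points where $h(x,\cdot)$ is linear. We ask whether forms are generically linear as soon as directional derivatives are.

For a set-valued map $\Phi$ let $\operatorname{mul}\Phi$ be the set of points at which $\Phi$ has at least two values. We say that $E$ has *property* (M) if $\operatorname{mul}T\cap\operatorname{int}\operatorname{dom}T$ is meagre for every maximal monotone $T\colon E\to\mathfrak P(E')$. A space with (M) is weak Asplund. In the other direction, the classical criteria for being weak Asplund all yield (M).

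**Theorem 1.1 (Kenderov [12]; Preiss, Phelps and Namioka [18]; Stegall [19]).** *Each of the following conditions implies* (M).

- *$E$ is an Asplund space.*
- *$E$ has an equivalent Gâteaux smooth norm.*
- *The dual unit ball, with the weak\* topology, is in Stegall's class. That is, every minimal usco map from a Baire space into it is single-valued outside a meagre set.*

Accounts of this theory are given in [3, 17], and finer results for separable spaces in [21, 22]. Kenderov proved more than is stated above: generic Fréchet differentiability of all continuous convex functions implies generic single-valuedness and norm continuity of all maximal monotone operators. To our knowledge, it has remained open whether the Gâteaux counterpart holds, that is, whether every weak Asplund space has (M). Under the continuum hypothesis (CH) the answer is negative.

**Theorem 1.2.** *Assume* CH. *There is a compact Hausdorff space $L$ such that $E:=C(L)$ has density $\aleph_1$ and the following properties.*

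(*i*) *$E^n$ is weak Asplund for every $n\ge1$.*

(*ii*) *There is a maximal monotone operator $T\colon E\to\mathfrak P(E')$, everywhere defined and bounded on bounded sets, such that $\operatorname{mul}T$ meets every nonempty open set in a nonmeagre set.*

In particular, the dual ball of this weak Asplund space is not in Stegall's class. Kalenda [10] obtained a space with that property from hypotheses equiconsistent with a measurable cardinal. Other classes close to the weak Asplund spaces were separated in [13, 14].

The operator in Theorem 1.2 comes from a construction that needs no additional axioms. It shows that monotone operators on a product can be as badly multivalued as general minimal usco maps, and so gives a converse to Stegall's criterion. Convex functions have the same flexibility under the following condition.

(β) There is a fundamental biorthogonal system $(y_\gamma,y'_\gamma)_{\gamma\in\Gamma}$ in $E\times E'$ such that $\|y_\gamma\|\,\|y'_\gamma\|$ is bounded on a subset of $\Gamma$ of cardinality $\operatorname{dens}E$.

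Here *fundamental* means that the $y_\gamma$ span a dense subspace. In infinite dimensions this forces $|\Gamma|=\operatorname{dens}E$. Hence the boundedness requirement is automatic if $\operatorname{dens}E$ has uncountable cofinality.

**Theorem 1.3.** *For an infinite dimensional Banach space $E$ the following are equivalent.*

(*a*) *$E\times E$ has* (M).

(*b*) *$E^n$ has* (M) *for every $n\ge 1$.*

(*c*) *If a topological space $Z$ has a $\pi$-base of cardinality at most $\operatorname{dens}E$, then every minimal usco map from $Z$ into the dual unit ball of $E$ is single-valued outside a meagre set.*

*If $E$ satisfies* (β), *these conditions are also equivalent to*

(*d*) *$E\times E$ is weak Asplund.*

Consequently, Theorem 1.2 cannot be proved in ZFC alone, provided that Martin's Maximum is consistent.

**Corollary 1.4.** *The statement "every Banach space of density $\aleph_1$ whose square is weak Asplund has* (M)*" is false under* CH *and true under Martin's Maximum.*

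Theorem 1.2 is proved in three steps. First we use the distances to a transfinite chain of subspaces to let a monotone operator make $\operatorname{dens}E$ many different choices inside every open set. Monotonicity rests on a telescoping identity of the kind that underlies Gossez's skew operator [4]. Next, a Banach–Mazur game transfers multivaluedness from a minimal map to such an operator. Finally, we double the points of a Sierpiński set in the Cantor set, keeping all finite powers hereditarily separable. For a convex function, generic subgradients then have their atoms over a fixed null set, which contains only countably many doubled points. A monotone operator is under no such restriction.

Doubling the points of a small set is Kalenda's idea [9]. Hereditary separability is obtained by Kunen's method [8, 15], and a related doubling construction under CH appears in [7].

We close with some notation. Duals carry the weak\* topology, $\mathfrak P(E')$ is the power set of $E'$, and $p^*$ is the conjugate of $p$. A map is *usco* if it is upper semicontinuous with nonempty compact values. It is a *minimal* usco if its graph contains the graph of no other usco with the same domain. A *$\pi$-base* is a family of nonempty open sets such that every nonempty open set contains one of them. A set is *everywhere nonmeagre* if it meets every nonempty open set in a nonmeagre set. We write $\ell_1^+(I)$ for the positive cone of $\ell_1(I)$ and $e_i$ for its unit vectors.

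## 2. Forms and Minimal Maps

We use two classical facts, valid in every topological space.

- *Banach's category theorem* [16, Chapter 16]. If a set meets each member of a family of open sets in a meagre set, then it meets their union in a meagre set. Hence a nonmeagre set is everywhere nonmeagre in some nonempty open subspace.
- *The Banach–Mazur theorem* [11, Theorem 8.33]. Let two players alternately choose the terms of a decreasing sequence of nonempty open sets. If the second player has a strategy forcing the intersection to be contained in $S$, then the complement of $S$ is meagre.

Let $X$ be a Banach space and $Z$ a topological space. A map $\Phi\colon Z\to\mathfrak P(X')$ with nonempty values is *hyperplane minimal*, compare [5], if it has the following property. Whenever $U\subset Z$ is open, $x\in X$, $c\in\mathbb R$, and $\langle\psi,x\rangle>c$ for some $\psi\in\Phi(U)$, there is a nonempty open $V\subset U$ such that $\langle\psi,x\rangle>c$ for all $\psi\in\Phi(V)$. We call $\Phi$ *bounded* if $\Phi(Z)$ is bounded.

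Every usco contains a minimal usco, and minimal uscos are hyperplane minimal [3, Section 3.1]. A maximal monotone operator is locally bounded and usco on the interior of its domain [17].

**Lemma 2.1.** *A maximal monotone operator $T$ is hyperplane minimal on $\operatorname{int}\operatorname{dom}T$.*

**Proof.** Let $h$ be the form of $T$, let $U\subset\operatorname{dom}T$ be open, and suppose $h(x,y)>c$ with $x\in U$. Take $t>0$ with $x+ty\in U$. By monotonicity, $-h(x+ty,-y)\ge h(x,y)>c$. Since $h(\cdot,-y)$ is upper semicontinuous on $U$, we have $-h(v,-y)>c$ for all $v$ near $x+ty$. □

The next lemma is a standard argument going back to Kenderov.

**Lemma 2.2.** *Let $\Phi\colon Z\to\mathfrak P(X')$ be bounded and hyperplane minimal, and let $B\subset X$ be nonempty and bounded. Put $\sigma_B(\psi):=\sup_{x\in B}\langle\psi,x\rangle$. Then $\sigma_B$ is constant on $\Phi(z)$ for all $z$ outside a meagre set.*

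**Proof.** Let $\epsilon>0$, let $U$ be nonempty and open, and set $m:=\sup\sigma_B(\Phi(U))$. There are $x\in B$ and $\psi\in\Phi(U)$ with $\langle\psi,x\rangle>m-\epsilon$. Hence $\sigma_B(\Phi(V))\subset(m-\epsilon,m]$ for some nonempty open $V\subset U$. Thus the set of $z$ with $\operatorname{diam}\sigma_B(\Phi(z))>\epsilon$ is nowhere dense. □

## 3. Codes

In this section $Y$ is an infinite dimensional Banach space and $\kappa:=\operatorname{dens}Y$.

A norm continuous map $b\colon Y\to\ell_1^+(I)$ is called a *code* if, for every nonempty open $V\subset Y$, there are $\delta>0$, a finitely supported $u\in\ell_1^+(I)$, and a set $J\subset I$ of cardinality $\kappa$ such that
$$\text{for each } i\in J \text{ there is } y\in V \text{ with } \|b(y)-u-\delta e_i\|_1\le\delta/10. \tag{1}$$

**Proposition 3.1.** *There are a code $b\colon Y\to\ell_1^+(I)$ and a map $a\colon Y\times\{0,1\}^I\to Y'$ such that $\|a(y,s)\|\le10\|y\|$ and*
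$$\langle a(y,s)-a(\bar y,\bar s),y-\bar y\rangle\ge\langle s-\bar s,b(y)-b(\bar y)\rangle \tag{2}$$
*for all $y,\bar y\in Y$ and $s,\bar s\in\{0,1\}^I$.*

**Proof.** Enumerate a dense subset of $Y$ in type $\kappa$ and delete each vector that lies in the closed span of its predecessors. The remaining vectors still span a dense subspace, so they have order type $\kappa$. For $\alpha\le\kappa$ let $Y_\alpha$ be the closed span of the first $\alpha$ of them, and put $d_\alpha:=\operatorname{dist}(\cdot,Y_\alpha)$.

The functions $d_\alpha$ are convex, $1$-Lipschitz, and decreasing in $\alpha$. Moreover $d_0=\|\cdot\|$, $d_\kappa=0$, and $d_\gamma=\inf_{\alpha<\gamma}d_\alpha$ for every limit ordinal $\gamma\le\kappa$. Let $I:=\kappa$ and define
$$c_\alpha:=d_\alpha-d_{\alpha+1},\qquad v_\alpha:=(d_\alpha-5d_{\alpha+1})^+,\qquad b_\alpha:=\tfrac12v_\alpha^2 .$$
Then $0\le v_\alpha\le c_\alpha$, and transfinite induction gives $\sum_\alpha c_\alpha(y)=\|y\|$.

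For finite $F\subset I$ we have
$$\sum_{\alpha\notin F}b_\alpha(y)\le\|y\|\Big(\|y\|-\sum_{\alpha\in F}c_\alpha(y)\Big).$$
For suitable $F$ the right-hand side is arbitrarily small near a given point. Since each $b_\alpha$ is continuous, $b:=(b_\alpha)$ is continuous into $\ell_1(I)$.

To verify (1), choose $y_\alpha\in Y_{\alpha+1}$ with $d_\alpha(y_\alpha)=1$ and $\|y_\alpha\|\le3/2$. Given $V$, take $\gamma<\kappa$, $y\in V\cap Y_\gamma$ and $r>0$ such that $w_\alpha:=y+ry_\alpha\in V$ for all $\alpha$. Let $\gamma\le\alpha<\kappa$. Then $d_\alpha(w_\alpha)=r$ and $d_{\alpha+1}(w_\alpha)=0$. So $b_\alpha(w_\alpha)=r^2/2=:\delta$, and $b_\beta(w_\alpha)=0$ for $\beta>\alpha$. If $\beta<\alpha$ and $b_\beta(w_\alpha)>0$, then
$$c_\beta(w_\alpha)>4d_{\beta+1}(w_\alpha)\ge4r .$$
As $c_\beta$ is $2$-Lipschitz, such a $\beta$ belongs to the finite set $F:=\{\beta\mid c_\beta(y)>r\}$, which does not depend on $\alpha$. Hence the vectors $b(w_\alpha)-\delta e_\alpha$ lie in a bounded subset of the finite dimensional cone $\ell_1^+(F)$. For $\kappa$ many $\alpha$ they are therefore within $\delta/10$ of a single $u\in\ell_1^+(F)$. Thus $b$ is a code.

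Now select $d'_\alpha(y)\in\partial d_\alpha(y)$ and set, with all functions evaluated at $y$,
$$a(y,s):=\sum_{\alpha<\kappa}\big[(5c_\alpha+s_\alpha v_\alpha)\,d'_\alpha+5(c_\alpha-s_\alpha v_\alpha)\,d'_{\alpha+1}\big].$$
The coefficients are nonnegative and their sum is at most $10\|y\|$. So the series converges absolutely and satisfies the stated bound.

Let a bar denote evaluation at $\bar y$, and put $\eta_\alpha:=d_\alpha-\bar d_\alpha$. The subgradient inequalities give
$$\langle\xi d'_\alpha-\bar\xi\,\bar d'_\alpha,y-\bar y\rangle\ge(\xi-\bar\xi)\eta_\alpha\qquad\text{for all numbers }\xi,\bar\xi\ge0 .$$
Since $c_\alpha-\bar c_\alpha=\eta_\alpha-\eta_{\alpha+1}$, the left-hand side of (2) is at least
$$5\sum_\alpha(\eta_\alpha^2-\eta_{\alpha+1}^2)+\sum_\alpha(s_\alpha v_\alpha-\bar s_\alpha\bar v_\alpha)(\eta_\alpha-5\eta_{\alpha+1}).$$
Both series converge absolutely. The map $\alpha\mapsto\eta_\alpha$ is continuous at limit ordinals and $\eta_\kappa=0$, so the first term telescopes to $5\eta_0^2\ge0$. Convexity of $t\mapsto\frac12(t^+)^2$ gives
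$$v_\alpha(\eta_\alpha-5\eta_{\alpha+1})\ge b_\alpha-\bar b_\alpha\ge\bar v_\alpha(\eta_\alpha-5\eta_{\alpha+1}).$$
Hence the second term is at least $\sum_\alpha(s_\alpha-\bar s_\alpha)(b_\alpha-\bar b_\alpha)$, which proves (2). □

Under (β) there is a code adapted to convex functions.

**Proposition 3.2.** *If $Y$ satisfies* (β), *there are a code $b\colon Y\to\ell_1^+(I)$ and a continuous function $g\colon Y\to\mathbb R$ such that $g+\langle s,b(\cdot)\rangle$ is convex for every $s\in\{0,1\}^I$.*

**Proof.** Normalize the system so that $\|y'_\gamma\|=1$. Let $\Gamma_0\subset\Gamma$ have cardinality $\kappa$ and satisfy $\sup_{\Gamma_0}\|y_\gamma\|<\infty$. Let $I_k$ be the family of $k$-element subsets of $\Gamma$, and $I:=\bigcup_{k\ge1}I_k$. For $F\in I_k$ put
$$q_F(y):=\sum_{\gamma\in F}|\langle y'_\gamma,y\rangle|,\qquad b_F:=2^{-k}\Big(q_F-\sup_{H\in I_k\setminus\{F\}}q_H\Big)^+ .$$
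Each such $b_F$ is $2k2^{-k}$-Lipschitz, and at any point at most one of the $b_F$ with $F\in I_k$ is positive. Hence $b$ is Lipschitz into $\ell_1(I)$.

Let $g_k:=\sup\{q_F+q_H\mid F,H\in I_k,\ F\ne H\}$, a convex $2k$-Lipschitz function. For $S\subset I_k$ we have
$$g_k+2^k\sum_{F\in S}b_F=\max\Big\{g_k,\ 2\sup_{F\in S}q_F\Big\}.$$
Indeed, both sides equal $2q_F$ at a point where $b_F>0$ for some $F\in S$, and both equal $g_k$ elsewhere. The right-hand side is convex, so $g:=\sum_k2^{-k}g_k$ has the required property.

Given $V$, choose $y\in V$ in the linear span of the $y_\gamma$, and let $F_0$ be its finite support. Take $r>0$ smaller than the moduli of the nonzero coordinates of $y$, and such that $y+ry_\gamma\in V$ for all $\gamma\in\Gamma_0$. Let $\gamma\in\Gamma_0\setminus F_0$. Then $b_F(y+ry_\gamma)$ can be positive only if $F\subset F_0$ or $F=F_0\cup\{\gamma\}$. In the first case its value does not depend on $\gamma$. In the second it equals $\delta:=2^{-|F_0|-1}r$. This proves (1). □

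## 4. The Transfer Theorem

**Theorem 4.1.** *Let $X,Y$ be Banach spaces, with $Y$ infinite dimensional, and let $Z$ have a $\pi$-base of cardinality at most $\kappa:=\operatorname{dens}Y$. Suppose that $\Phi\colon Z\to\mathfrak P(X')$ is bounded and hyperplane minimal, and that $\operatorname{mul}\Phi$ is nonmeagre.*

(*i*) *There is a maximal monotone operator $T$ on $X\times Y$, everywhere defined and bounded on bounded sets, such that $\operatorname{mul}T$ is everywhere nonmeagre.*

(*ii*) *If $Y$ satisfies* (β), *then $X\times Y$ is not weak Asplund.*

**Proof.** Passing to a nonempty open subspace of $Z$, we may assume that $\operatorname{mul}\Phi$ is everywhere nonmeagre. Let $b\colon Y\to\ell_1^+(I)$ be any code.

*Step 1: a maximization problem.* Let $\mathcal U$ be a $\pi$-base of $Z$ and $\mathcal V$ a base of nonempty open sets of $Y$, both of cardinality at most $\kappa$. For $V\in\mathcal V$ fix $\delta_V,u_V,J_V$ as in (1). Since $|J_V|=\kappa$, transfinite recursion provides pairwise distinct indices
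$$i(V,U)\in J_V,\qquad (V,U)\in\mathcal V\times\mathcal U .$$
Put $U_i:=U$ if $i=i(V,U)$, and $U_i:=\varnothing$ for all remaining $i$. Define $s(z)\in\{0,1\}^I$ by $s(z)_i=1$ if and only if $z\in U_i$. The set
$$M:=\operatorname{cl}\{(\psi,s(z))\mid z\in Z,\ \psi\in\Phi(z)\}\subset X'\times\{0,1\}^I$$
is compact. For $w=(x,y)\in X\times Y$ let
$$\ell_w(\psi,s):=\langle\psi,x\rangle+\langle s,b(y)\rangle .$$
Then $w\mapsto\ell_w$ is norm continuous from $X\times Y$ into $C(M)$. Let $M(w)\neq\varnothing$ be the set of maximizers of $\ell_w$ on $M$. Let $G$ be the set of those $w$ for which all elements of $M(w)$ have the same first component. We shall show that the complement of $G$ is everywhere nonmeagre.

Put
$$D(w,z):=\max_M\ell_w-\inf_{\psi\in\Phi(z)}\ell_w(\psi,s(z))\ge0 .$$
This function is continuous in $w$, uniformly with respect to $z$. If $w\in G$ and $D(w,z)=0$, then $\Phi(z)$ is a singleton.

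*Step 2: one move.* We claim that for every nonempty open $W\subset X\times Y$ and every $\epsilon>0$ there is a nonempty open $U^*\subset Z$ with the following two properties.

(A) For every $z\in U^*$ there is $w\in W$ with $D(w,z)<\epsilon$.

(B) For every nonempty open $U\subset U^*$ there are a nonempty open $\widetilde W\subset W$ and $\tilde\epsilon>0$ such that $D\ge\tilde\epsilon$ on $\widetilde W\times(Z\setminus U)$.

Choose $x\in X$ and $V\in\mathcal V$ with $\{x\}\times V\subset W$ and $\operatorname{diam}b(V)<\epsilon$. Write $\delta:=\delta_V$ and $u:=u_V$. Applying (1) to two different indices gives $\frac{18}{10}\delta<\epsilon$.

Let $\ell(\psi,s):=\langle\psi,x\rangle+\langle s,u\rangle$ and $m:=\max_M\ell$. Pick $z_0\in Z$ and $\psi_0\in\Phi(z_0)$ with $\ell(\psi_0,s(z_0))>m-\delta/10$. The vector $u$ is nonnegative and finitely supported, and the sets $U_i$ are open. Thus $\langle s(z),u\rangle\ge\langle s(z_0),u\rangle$ on an open neighbourhood of $z_0$. Inside it, hyperplane minimality yields a nonempty open $U^*$ such that
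$$\ell(\psi,s(z))>m-\delta/10\qquad\text{for all } z\in U^*,\ \psi\in\Phi(z). \tag{3}$$
By (1), for each $i\in J_V$ there is $w_i\in\{x\}\times V$ with
$$|\ell_{w_i}(\psi,s)-\ell(\psi,s)-\delta s_i|\le\delta/10\qquad\text{on } M. \tag{4}$$
From (3) and (4) we get $D(w_i,z)\le\frac{13}{10}\delta<\epsilon$ for $z\in U^*$. This is (A).

For (B) we may shrink $U$ and assume $U\in\mathcal U$. Let $i:=i(V,U)$. Evaluating at a point of $U$, we obtain $\max_M\ell_{w_i}\ge m+\frac8{10}\delta$ from (3) and (4). If $z\notin U$, then $s(z)_i=0$, and so $\ell_{w_i}(\psi,s(z))\le m+\frac1{10}\delta$ for $\psi\in\Phi(z)$. Hence $D(w_i,z)\ge\frac7{10}\delta$ for all $z\notin U$. Property (B) follows, with $\tilde\epsilon=\delta/2$ and a small neighbourhood $\widetilde W$ of $w_i$.

*Step 3: the game.* Suppose that the complement of $G$ is meagre in a nonempty open set $W_0$. Then $G\supset\bigcap_{n\ge1}O_n$ for some dense open subsets $O_n$ of $W_0$. Apply Step 2 to $(W_0,1)$ to obtain $U_0^*$. We describe a strategy for the second player in the Banach–Mazur game on $U_0^*$.

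Let the first player choose $U^{(n)}\subset U^*_{n-1}$. By (B) there are a nonempty open $W_n\subset W_{n-1}$ and $\epsilon_n>0$ with
$$D\ge\epsilon_n\quad\text{on } W_n\times(Z\setminus U^{(n)}).$$
Shrinking both, we arrange $\operatorname{cl}W_n\subset W_{n-1}\cap O_n$, $\operatorname{diam}W_n<1/n$ and $\epsilon_n<1/n$. Step 2, applied to $(W_n,\epsilon_n)$, gives a set $U_n^*$. By (A) it is contained in $U^{(n)}$, and the second player answers with it.

By completeness, $\bigcap_nW_n$ consists of one point $w$, and $w\in G$. If $z\in\bigcap_nU_n^*$, then (A) and the continuity of $D(\cdot,z)$ give $D(w,z)=0$. So $\Phi(z)$ is a singleton. By the Banach–Mazur theorem, $\operatorname{mul}\Phi\cap U_0^*$ is meagre, a contradiction. Hence the complement of $G$ is everywhere nonmeagre.

*Step 4: conclusion.* For (*i*), take $b$ and $a$ from Proposition 3.1 and define
$$T_0(x,y):=\{(\psi,a(y,s))\mid(\psi,s)\in M(x,y)\}.$$
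Let $(\psi,s)\in M(x,y)$ and $(\bar\psi,\bar s)\in M(\bar x,\bar y)$. Adding the two inequalities that express maximality, we find
$$\langle\psi-\bar\psi,x-\bar x\rangle+\langle s-\bar s,b(y)-b(\bar y)\rangle\ge0 .$$
Together with (2), this shows that $T_0$ is monotone. It is everywhere defined, bounded on bounded sets, and multivalued outside $G$.

Let $T$ be a maximal monotone extension of $T_0$, with form $h$. For $w'\in T_0(w+v)$ we have $h(w,v)\le\langle w',v\rangle$. Hence $T$ is also bounded on bounded sets, and (*i*) follows.

For (*ii*), take $b$ and $g$ from Proposition 3.2. The function $p(x,y):=g(y)+\max_M\ell_{(x,y)}$ is continuous, and it is convex as a supremum of convex functions. If $(\psi,s)\in M(x,y)$, then $\psi$ is a subgradient of $p(\cdot,y)$ at $x$. So $p$ is not Gâteaux differentiable at any point outside $G$. □

**Proof of Theorem 1.3.** The implications $(b)\Rightarrow(a)\Rightarrow(d)$ are clear. Theorem 4.1 with $X=Y=E$ gives $(a)\Rightarrow(c)$, and also $(d)\Rightarrow(c)$ under (β).

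Assume (*c*), and let $T$ be maximal monotone on $E^n$. By Banach's category theorem it suffices to treat an open ball $Z\subset\operatorname{dom}T$ on which $T$ is bounded. Each of the $n$ components $T_j\colon Z\to\mathfrak P(E')$ is usco, and it is hyperplane minimal by Lemma 2.1. Let $\Phi_j\subset T_j$ be a minimal usco. After scaling, (*c*) shows that $\operatorname{mul}\Phi_j$ is meagre.

Suppose that $\Phi_j(z)=\{\psi\}$, but $T_jz$ contains some $\bar\psi\ne\psi$. Choose disjoint weak\* open half-spaces $H\ni\psi$ and $\bar H\ni\bar\psi$. Then $\Phi_j(U)\subset H$ for some open $U\ni z$, while $T_j(V)\subset\bar H$ for some nonempty open $V\subset U$. This is impossible. Thus $\operatorname{mul}T\cap Z\subset\bigcup_j\operatorname{mul}\Phi_j$, and (*b*) follows. □

## 5. A Class of Weak Asplund Spaces

We abbreviate *hereditarily separable* by HS. This property passes to subspaces, continuous images and countable unions.

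A space fails to be HS exactly when it contains an $\omega_1$-sequence each of whose terms has a neighbourhood missing all earlier terms. By passing to uncountable subsequences one obtains two further standard facts. The product of an HS space with a second countable space is HS. If all finite powers of $K$ are HS, then so is $K^{\mathbb N}$.

In this section $\Delta$ is a zero-dimensional compact metrizable space with a finite atomless Borel measure $\lambda$. Furthermore, $K$ is a zero-dimensional compact Hausdorff space, and $\pi\colon K\to\Delta$ is continuous with finite fibres. We assume the following.

(K1) The set $A$ of points with more than one preimage meets every $\lambda$-null set in a countable set.

(K2) For every clopen $C\subset K$ the set $\pi(C)\cap\pi(K\setminus C)$ is countable.

(K3) All finite powers of $K$ are HS.

We identify $C(K)'$ with the space of Radon measures on $K$.

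**Lemma 5.1.** *The space $C(K)'$ is HS in the weak\* topology.*

**Proof.** Let $\mathcal N$ be the set of positive atomless Radon measures on $K$. Let $\nu\in\mathcal N$, let $C\subset K$ be clopen, and let $\epsilon>0$. By (K2), the open set $\Delta\setminus\pi(K\setminus C)$ and the closed set $\pi(C)$ both have $\pi_*\nu$-measure $\nu(C)$. By regularity there are clopen $P,Q\subset\Delta$ with
$$\pi^{-1}P\subset C\subset\pi^{-1}Q,\qquad\nu(\pi^{-1}Q)-\nu(\pi^{-1}P)<\epsilon .$$
Hence a net in $\mathcal N$ that converges to $\nu$ on the preimages of clopen subsets of $\Delta$ converges to $\nu$ on all clopen subsets of $K$. It is eventually bounded, so it converges weak\*. As $\Delta$ has only countably many clopen subsets, $\mathcal N$ is second countable.

With the norm topology on $\ell_1$, the map
$$\mathcal N\times\mathcal N\times\ell_1\times K^{\mathbb N}\to C(K)',\qquad(\nu_1,\nu_2,(r_j),(k_j))\mapsto\nu_1-\nu_2+\sum_jr_j\delta_{k_j},$$
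is continuous and onto. Its domain is HS by (K3). □

**Theorem 5.2.** *Under* (K1)–(K3), *the space $C(K)$ is weak Asplund.*

**Proof.** A continuous convex function agrees locally with a globally Lipschitz convex function. By Banach's category theorem it therefore suffices to consider a Lipschitz convex $p\colon C(K)\to\mathbb R$. Then $T:=\partial p$ is bounded, and it is hyperplane minimal by Lemma 2.1.

For clopen $P\subset\Delta$ let $B_P$ consist of the functions in the unit ball of $C(K)$ that vanish outside $\pi^{-1}P$. Then $\sigma_{B_P}(\mu)=|\mu|(\pi^{-1}P)$. By Lemma 2.2 there is a residual set $G\subset C(K)$ such that, for $x\in G$, the measure
$$\rho_x:=\pi_*|\mu|$$
does not depend on the choice of $\mu\in Tx$.

*Step 1: there is a $\lambda$-null set $N$ that contains all atoms of $\rho_x$, for all $x\in G$ outside a meagre set.*

Fix a clopen $P\subset\Delta$ and a rational $m>0$. Let $H$ be the set of $x\in G$ such that $\rho_x(P)\le4m$ and $\rho_x(\{t\})\ge3m$ for some $t\in P$. This point $t$ is unique, and we denote it by $\theta(x)$. Every atom of every $\rho_x$ arises in this way from one of the countably many pairs $(P,m)$. So it suffices to find a null set containing $\theta(x)$ for all $x\in H$ outside a meagre set. We may assume $H\neq\varnothing$.

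By Lemma 5.1, $C(K)'\times\mathbb R$ is HS. Choose $x_n\in H$ and $\mu_n\in Tx_n$ such that the pairs $(\mu_n,p^*(\mu_n))$ are dense in $\{(\mu,p^*(\mu))\mid\mu\in T(H)\}$. Let $O\subset\Delta$ be an open set containing all $\theta(x_n)$. We claim that
$$H_O:=\{x\in H\mid\theta(x)\notin O\}$$
is nowhere dense.

Let $U$ be an open set containing a point $x\in H_O$, and let $r>0$ be such that the closed ball of radius $r$ about $x$ lies in $U$. For $\mu\in Tx$ we have $p(x)+p^*(\mu)=\langle\mu,x\rangle$. By density, there is $n$ with
$$p(x)+p^*(\mu_n)<\langle\mu_n,x\rangle+rm .$$
From this inequality the Brøndsted–Rockafellar theorem [2] yields $\bar x$ and $\bar\mu\in T\bar x$ with $\|\bar x-x\|\le r$ and $\|\bar\mu-\mu_n\|\le m$. Choose a clopen $Q$ with $\theta(x_n)\in Q\subset O\cap P$. Then
$$\sigma_{B_Q}(\bar\mu)\ge\sigma_{B_Q}(\mu_n)-m\ge2m .$$
Since $\bar x\in U$, hyperplane minimality gives a nonempty open $V\subset U$ with $\sigma_{B_Q}>m$ on $T(V)$. For $v\in V\cap H$ we thus have $\rho_v(Q)>m$, whereas $\rho_v(P\setminus\{\theta(v)\})\le m$. Therefore $\theta(v)\in Q\subset O$. So $V$ misses $H_O$, which proves the claim.

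As $\lambda$ is atomless, there are open sets $O_k$ containing all $\theta(x_n)$ with $\lambda(O_k)<1/k$. Their intersection is the required null set.

*Step 2: uniqueness of the subgradient.* By (K1), the set $A_0:=A\cap N$ is countable. Choose a countable algebra $\mathcal A$ of clopen subsets of $K$ that contains the preimages of all clopen subsets of $\Delta$ and separates the points of $\pi^{-1}A_0$. The $\sigma$-algebra generated by $\mathcal A$ contains the preimage of every Borel set, as well as every singleton in $\pi^{-1}A_0$.

By Step 1 and Lemma 2.2, for all $x\in G$ outside a meagre set the atoms of $\rho_x$ lie in $N$, and all elements of $Tx$ agree on $\mathcal A$. Fix such an $x$, and let $\mu$ be the difference of two elements of $Tx$. Then $\mu$ vanishes on preimages of Borel sets and on points over $A_0$. It also vanishes on points over $A\setminus A_0$, since $\rho_x$ has no atom there.

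If $C\subset K$ is clopen, then $\pi^{-1}(\pi C)\setminus C$ is a countable subset of $\pi^{-1}A$, by (K2). Hence $\mu(C)=\mu(\pi^{-1}(\pi C))=0$. Thus $\mu=0$, and $p$ is Gâteaux differentiable at $x$. □

## 6. The Counterexample

From now on $\Delta:=\{0,1\}^{\mathbb N}$, and $\lambda$ is the usual product measure. For $t\in\Delta$ let $[t]_n$ be the set of sequences sharing their first $n$ terms with $t$. The clopen *rings*
$$R_n(t):=[t]_n\setminus[t]_{n+1},\qquad n\ge0,$$
partition $\Delta\setminus\{t\}$, and $\lambda(R_n(t))=\frac12\lambda([t]_n)$.

**Proposition 6.1.** *Assume* CH. *There are a zero-dimensional compact Hausdorff space $K$ with $\operatorname{dens}C(K)=\aleph_1$ and a continuous, at most two-to-one surjection $\pi\colon K\to\Delta$ such that* (K1)–(K3) *hold, the set $A$ is uncountable, and*

(K4) *every neighbourhood of a point $k\in K$ contains $\pi^{-1}R_n(\pi(k))$ for infinitely many $n$.*

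**Proof.** Enumerate the null $G_\delta$ subsets of $\Delta$ in type $\omega_1$. Choose distinct points $t_\alpha$, $\alpha<\omega_1$, with $t_\alpha$ outside the first $\alpha$ of these sets. Then $A:=\{t_\alpha\mid\alpha<\omega_1\}$ meets every null set in a countable set. Put $A_\alpha:=\{t_\beta\mid\beta<\alpha\}$. Using CH again, list all countable subsets of the finite powers of $A$ as $(S_\xi)_{\xi<\omega_1}$.

*The recursion.* We define functions $f_\alpha\colon\Delta\to\{0,1,*\}$, and write $N_\alpha:=f_\alpha^{-1}(*)$. For $\alpha\le\omega_1$ let $\tau_\alpha$ be the topology on $A$ generated by the usual topology and the sets $N_\beta\cap A$ with $\beta<\alpha$.

Let $\alpha<\omega_1$ and suppose $f_\beta$ is defined for $\beta<\alpha$. For each $n$ fix a countable base $\mathcal B_{\alpha,n}$ of $(A,\tau_\alpha)^n$. Consider the coordinate projections
$$\operatorname{pr}_j(S_\xi\cap B),\qquad\xi<\alpha,\quad S_\xi\subset A_\alpha^n,\quad B\in\mathcal B_{\alpha,n},\quad 1\le j\le n .$$
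Let $\mathcal F_\alpha$ be the countable family of those among them whose usual closure contains $t_\alpha$.

Each $F\in\mathcal F_\alpha$ is contained in $A_\alpha$ and so meets infinitely many rings about $t_\alpha$. Assign to the members of $\mathcal F_\alpha$ distinct rings which they meet, leaving infinitely many rings unassigned. Now define $f_\alpha$ as follows.

- On the ring assigned to $F$, let $f_\alpha:=f_\beta$, where $t_\beta$ is a chosen point of $F$ in that ring.
- On the unassigned rings, let $f_\alpha$ be constant, alternately $0$ and $1$.
- Let $f_\alpha(t_\alpha):=*$.

Since $f_\beta(t_\beta)=*$, we have
$$F\cap N_\alpha\ne\varnothing\qquad\text{for all } F\in\mathcal F_\alpha. \tag{5}$$
The rings are open, so induction on $\alpha$ gives the following coherence property, in which "near" refers to the usual topology.

(C) If $f_\alpha(t)\ne*$, then $f_\alpha$ is constant near $t$. If $f_\alpha(t)=*$, then $t=t_\beta$ for some $\beta\le\alpha$, and $f_\alpha=f_\beta$ near $t$.

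In particular $N_\alpha\subset A_{\alpha+1}$ is countable. Moreover, a $\tau_\alpha$-neighbourhood base at $t_\beta$ is formed by the sets $N_\beta\cap[t_\beta]_n$ if $\beta<\alpha$, and by the sets $A\cap[t_\beta]_n$ if $\beta\ge\alpha$.

*The space $K$.* Let $K:=(\Delta\times\{0\})\cup(A\times\{1\})$ and $\pi(t,j):=t$. Define $\hat f_\alpha\colon K\to\{0,1\}$ by
$$\hat f_\alpha(t,j):=\begin{cases}j&\text{if } f_\alpha(t)=*,\\ f_\alpha(t)&\text{otherwise.}\end{cases}$$
Give $K$ the coarsest topology making $\pi$ and all $\hat f_\alpha$ continuous. It is Hausdorff and zero-dimensional. By (C), neighbourhood bases are given by
$$\pi^{-1}[t]_n\ \text{ at } (t,0) \text{ for } t\notin A,\qquad\pi^{-1}[t_\beta]_n\cap\hat f_\beta^{-1}(j)\ \text{ at } (t_\beta,j). \tag{6}$$
Thus every open set containing the fibre over $t$ contains some $\pi^{-1}[t]_n$. Since the fibres are finite and $\Delta$ is compact, $K$ is compact.

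Property (K1) holds by the choice of $A$. Property (K4) follows from (6), because $f_\beta$ is identically $j$ on infinitely many rings about $t_\beta$.

By compactness, each clopen subset of $K$ is a finite Boolean combination of sets $\pi^{-1}[t]_n$ and $\hat f_\alpha^{-1}(1)$. The last of these separates the two points over $t$ only if $t\in N_\alpha$. This gives (K2), and shows that $K$ has at most $\aleph_1$ clopen subsets. By (K2), countably many of them cannot separate the points of $K$. Hence $\operatorname{dens}C(K)=\aleph_1$.

*Hereditary separability.* Put $\tau:=\tau_{\omega_1}$. We show by induction on $n$ that $(A,\tau)^n$ is HS, the case $n=0$ being trivial. Let $H\subset A^n$ be nonempty, and let $S=S_\xi$ be a countable subset of $H$ that is dense in $H$ for the usual topology. Choose a countable ordinal $\gamma>\xi$ with $S\subset A_\gamma^n$.

The tuples having two equal coordinates, or a coordinate in $A_\gamma$, form a countable union of copies of $(A,\tau)^{n-1}$. By the induction hypothesis, the corresponding part of $H$ is separable. It remains to show that every other $\mathbf t\in H$ lies in the $\tau$-closure of $S$.

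We prove that $\mathbf t$ lies in the $\tau_\alpha$-closure of $S$ for $\gamma\le\alpha\le\omega_1$. For $\alpha=\gamma$ this holds because the $\tau_\gamma$-neighbourhoods of $\mathbf t$ are the usual ones. Limit steps are immediate. In passing from $\alpha$ to $\alpha+1$, the neighbourhoods of $\mathbf t$ change only if $t_\alpha$ is one of its coordinates, say the $j$-th. This $j$ is unique. Every new neighbourhood therefore contains a set
$$B\cap\operatorname{pr}_j^{-1}(N_\alpha)\qquad\text{with }\mathbf t\in B\in\mathcal B_{\alpha,n}.$$
Since $\mathbf t$ lies in the $\tau_\alpha$-closure of $S\cap B$, the set $\operatorname{pr}_j(S\cap B)$ belongs to $\mathcal F_\alpha$. By (5) it meets $N_\alpha$, so the new neighbourhood meets $S$. This completes both inductions.

By (6), the two maps $t\mapsto(t,j)$ are continuous from $(A,\tau)$ into $K$, and $\pi^{-1}(\Delta\setminus A)$ is second countable. So $K^n$ is a finite union of continuous images of spaces of the form $(A,\tau)^m\times\Sigma$ with $\Sigma$ second countable. This proves (K3). □

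**Proof of Theorem 1.2.** Take $K$ from Proposition 6.1, and let $L$ be the disjoint union of two copies of $K$. Then $E=C(L)=C(K)\times C(K)$ has density $\aleph_1$.

The hypotheses of Section 5 remain valid if $K$, $\Delta$, $\pi$ and $\lambda$ are replaced by disjoint unions of $2n$ copies. Hence Theorem 5.2 gives (*i*).

For (*ii*), let $Z$ be the set $\Delta$ with the density topology. Its open sets are the $\lambda$-measurable sets $U$ such that
$$\frac{\lambda(U\cap[t]_n)}{\lambda([t]_n)}\to1\qquad\text{for every } t\in U.$$
Its meagre sets are exactly the null sets [16, Chapter 22]. A nonempty open set has positive measure and so contains a compact set $F\subset\Delta$ of positive measure. The points of $F$ at which $F$ has density one form a nonempty open subset of $Z$. Hence $Z$ has a $\pi$-base of cardinality at most $2^{\aleph_0}=\aleph_1$.

Define the bounded map
$$\Phi\colon Z\to\mathfrak P(C(K)'),\qquad\Phi(t):=\{\delta_k\mid k\in\pi^{-1}(t)\}.$$
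Then $\operatorname{mul}\Phi=A$. This set is uncountable, so by (K1) it is not null. Thus it is nonmeagre in $Z$.

To check hyperplane minimality, let $U\subset Z$ be open, let $t=\pi(k)\in U$, and let $x\in C(K)$ satisfy $x(k)>c$. By (K4), $x>c$ on $\pi^{-1}R_n(t)$ for infinitely many $n$. The set $U$ has density one at $t$, and $R_n(t)$ carries half the measure of $[t]_n$. So for a sufficiently large such $n$, the open set $V:=U\cap R_n(t)$ is nonempty. We have $\langle\psi,x\rangle>c$ for all $\psi\in\Phi(V)$, as required.

Theorem 4.1 (*i*), with $X=Y=C(K)$, now provides the operator $T$. □

**Proof of Corollary 1.4.** Under CH the statement fails by Theorem 1.2. Under Martin's Maximum, every Banach space of density $\aleph_1$ has a fundamental biorthogonal system, by a theorem of Todorčević [20]; see also [1, Theorem 3]. Such a space satisfies (β), and the implication $(d)\Rightarrow(b)$ of Theorem 1.3 applies. □

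**Remark 6.2.** We do not know whether ZFC alone yields some weak Asplund space without (M). By Theorem 1.3, any such space either fails (β) or has a square that is not weak Asplund.
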